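\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2.2cm,bottom=2.2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\adj}{adj}
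\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{An Uncertainty Principle for Quantized Tensor Trains\\
and Their Recovery from Noisy Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector of length $N=2^d$ and quantized tensor train (QTT) rank $r$ has only
$\mathcal{O}(dr^2)$ parameters, yet its spectrum can be so concentrated that
nearly all of its Fourier samples are tiny. We determine how tiny, up to
logarithmic factors in the exponent. For every vector $\x$ of QTT rank at most
$r$, the geometric mean of $|\wh{\x}|$ over the circle is at least
$e^{-CK}\|\x\|_2$, where $K=dr^2\log(2dr)$. For $4\le r\le\sqrt N$, an
exponent of order $dr^2/\log r$ is necessary. No sparsity, low interaction
order, or incoherence is assumed. The proof bounds the minors of a sampling
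matrix by realizing them as eigenvalues of spin-chain transfer matrices.
It follows that, with high probability, $\mathcal{O}(dr^2\log(2d))$ random
rows of the twofold zero-padded discrete Fourier transform determine all such
vectors, and that rank-constrained least squares amplifies errors by at most
$e^{CK}$. Exponential amplification is unavoidable: in the same range of
ranks, any method that takes at most $N^{1/(8\log_2r)}/10$ Fourier samples
needs them to $\Omega(dr^2/\log r)$ bits. We also give a decoder whose bit
complexity is polynomial in $d$, $r$, and the precision. It uses structured
samples, more padding, and polynomially more bits.
\end{abstract}

\section{Introduction}

Many instruments observe a signal only through its Fourier transform. For
$\x=(x_n)_{0\le n<N}\in\CC^N$, such an instrument returns approximations to
\[
    \wh{\x}(\theta)\coloneqq\sum_{n=0}^{N-1}x_n\,e(n\theta),
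    \qquad e(t)\coloneqq\exp(2\pi\mathrm{i}t),
\]
at a limited number of frequencies. Sparse signals can be recovered from few
such samples, by Prony's method or by compressed sensing~\cite{FR}. This paper
asks what survives when sparsity is replaced by low tensor rank.

Let $N=2^d$, and regard the binary digits of $n$ as the indices of a $d$-way
tensor. The largest tensor-train (TT) rank of this tensor is the quantized
tensor train (QTT) rank of $\x$~\cite{Kho,Ose}. Vectors of QTT rank at most $r$
have $\mathcal{O}(dr^2)$ parameters. They include $r$-sparse vectors, sums of
$r$ exponentials or Walsh functions, and sampled polynomials of degree less
than $r$. Sums and entrywise products of low-rank vectors again have low rank.

Shao~\cite{Shao} recently studied compressed sensing of QTTs. He proved a
restricted isometry property (RIP) and noiseless uniqueness for random
Walsh--Hadamard samples, under the additional hypothesis that the signal is a
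sum of a few low-order interaction terms. That hypothesis makes $\x$ sparse,
and the concentration estimate in~\cite{Shao} comes from the sparsity. The
one-dimensional Fourier transform, noise, and model mismatch are listed there
as future directions. We treat all three, with low rank as the only
assumption.

Two obstacles appear once sparsity is dropped. First, every row of the
$N\times N$ Fourier or Walsh--Hadamard matrix has QTT rank one, so none of
these rows can be omitted. For the Fourier transform, zero padding removes
this obstacle. The second is quantitative. A pure tone leaks into other
frequencies at relative amplitude about $N^{-1/2}$, but a low-rank vector can
leak far less, and for an arbitrary vector the typical leakage can be as small
as $2^{-cN}$. If that could happen at low rank, the samples would have to be
known to exponentially many digits, and a uniqueness theorem would say nothing
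about computation or noise.

Our main result rules this out. Every nonzero $\x$ of QTT rank at most $r$
satisfies
\begin{equation}\label{eq:intro}
    \int_0^1\log\frac{\sqrt N\,\|\x\|_2}{|\wh{\x}(\theta)|}\dd\theta
    \le C\,dr^2\log(2dr).
\end{equation}
For $4\le r\le\sqrt N$, the left side can be of order $dr^2/\log r$. Thus, up
to logarithms, the depth to which a QTT can hide its spectrum, measured in
bits, equals its number of parameters.

Three bodies of earlier work bear on this result.

\paragraph{Tensor recovery.}
Rauhut, Schneider, and Stojanac~\cite{RSS} proved a tensor RIP for subgaussian
maps, and for partial Fourier maps applied after an independent random sign
change of every entry. Those measurements are well conditioned, but they are
not Fourier samples of the signal itself. Guarantees for TT completion, such
as those of Cai, Li, and Xia~\cite{CLX}, assume incoherence, which excludes
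the concentration studied here. The discrete Fourier transform (DFT) is close
to a low-rank QTT operator after bit reversal~\cite{CSW,CL}, and it can be
applied quickly to compressed vectors~\cite{DKS}. These facts show that the
spectrum of a QTT is compressible. They give no lower bound on its typical
entry.

\paragraph{Small values of polynomials.}
The geometric mean of $|\wh{\x}|$ is the Mahler measure of $\sum_nx_nz^n$.
Mahler's inequality~\cite{Mah} bounds it below by $2^{-N}\|\x\|_\infty$.
Dobrowolski and Smyth~\cite{DS} and Akhtari and Vaaler~\cite{AV} obtained
bounds in terms of the number of nonzero coefficients, and the
Tur\'an--Nazarov inequality~\cite{Naz} is the corresponding uncertainty
principle on measurable sets. A QTT usually has $N$ nonzero coefficients, so
these results give an exponent of order $N$ in~\eqref{eq:intro}. The case
$r=1$ is elementary, because the polynomial factors. For $r\ge2$ we know of no
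earlier exponent that is polynomial in $d$.

Our proof borrows two ideas. Averaged bounds for quotients of shifted
functions are the subject of the difference analogue of the lemma on the
logarithmic derivative~\cite{CF,HK}. The idea of studying a space of functions
with given Wronskian through the spectrum of commuting operators is due to
Mukhin, Tarasov, and Varchenko~\cite{MTV09,MTV14}. Karp and Purbhoo~\cite{KP}
realized all Pl\"ucker coordinates of such a space as eigenvalues. We use the
discrete form of this correspondence, and it is the source of the exponent
$r^2$.

\paragraph{Multiscale reconstruction.}
The sparse FFT of Plonka, Wannenwetsch, Cuyt, and Lee~\cite{PWCL} recovers
periodizations of doubling length, and Plonka and von Wulffen~\cite{PvW}
improved its conditioning. Our decoder follows their scheme, with a subspace
in the role of the support. Building nested subspaces from evaluations is
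familiar from TT-cross~\cite{OT} and from the learning of weighted
automata~\cite{BBBKV}. What we add is a worst-case error bound, which rests on
a subspace form of~\eqref{eq:intro}.

\subsection{Contributions}
Write $K=dr^2\log(2dr)$.
\begin{itemize}
    \item We prove~\eqref{eq:intro} for all vectors of QTT rank at most $r$,
    together with a version for subspaces (Theorem~\ref{thm:main} and
    Corollary~\ref{cor:up}).
    \item With high probability, $\mathcal{O}(dr^2\log(2d))$ random rows of the
    $2N$-point DFT recover all such vectors simultaneously. Noise and model
    mismatch are amplified by at most $e^{CK}$
    (Corollary~\ref{cor:recovery}). This result uses a nonconvex decoder, for
    which we claim no running time.
    \item For $4\le r\le\sqrt N$, the exponent in~\eqref{eq:intro} is optimal
    up to a factor $\mathcal{O}(\log r\,\log(2dr))$. The same is true of the
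    exponent of noise amplification, among all methods that take at most
    $N^{1/(8\log_2r)}/10$ samples, even adaptively (Theorem~\ref{thm:lower}).
    \item A decoder of polynomial bit complexity recovers any fixed signal of
    QTT rank at most $r$ from $dr^2+r$ structured rows of the $20dr^2N$-point
    DFT, with probability at least $4/5$. One set of
    $\mathcal{O}(d^2r^4\log(2dr))$ rows serves all such signals. The noise
    amplification is at most $\exp(Cd^2r^3K)$, whatever the singular values of
    the signal (Theorem~\ref{thm:algorithm}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and the measurement model, and
Section~\ref{sec:alg} describes the decoder. The uncertainty principle is
proved in Section~\ref{sec:up}. It is applied to independent samples in
Section~\ref{sec:rip} and to the decoder in Section~\ref{sec:analysis}.
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl}
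lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vectors and matrices are set in bold. We write $\|\cdot\|_2$ for the Euclidean
and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The transform
$\wh{\mb v}(\theta)=\sum_nv_ne(n\theta)$ is defined for vectors of any length,
indexed from zero. Integrals in $\theta$ run over $[0,1]$, and
$\log^+=\max\{\log,0\}$. The letter $C$ denotes a positive absolute constant
that may change between occurrences. Throughout, $d,r\ge1$ and
\[
    N\coloneqq2^d,\qquad K\coloneqq dr^2\log(2dr).
\]

\subsection{QTT rank and block spaces}
For $0\le j\le d$, the $j$th unfolding of $\x\in\CC^N$ is the
$2^j\times2^{d-j}$ matrix $\mb X^{\langle j\rangle}=(x_{n+2^jp})_{n,p}$. Its
columns are the consecutive blocks of $\x$ of length $2^j$. Our model class is
\[
    \M_r\coloneqq\bigl\{\x\in\CC^N:
    \operatorname{rank}\mb X^{\langle j\rangle}\le r\text{ for all }j\bigr\}.
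\]
It is closed, and $\M_r-\M_r\subseteq\M_{2r}$. If $\x\ne0$ has unfolding ranks
$r_0,\dots,r_d$, then there are cores
$\mb G_j(0),\mb G_j(1)\in\CC^{r_{j-1}\times r_j}$ with
\begin{equation}\label{eq:tt}
    x_n=\mb G_1(i_1)\cdots\mb G_d(i_d),
    \qquad n=\sum_{j=1}^di_j2^{j-1};
\end{equation}
see~\cite{Ose}. The products of the first $j$ cores and of the last $d-j$
cores give bases of the column and row spaces of $\mb X^{\langle j\rangle}$.
Conversely, cores of size at most $r\times r$ define an element of $\M_r$.

\begin{definition}[Block spaces and width]
Let $V\subseteq\CC^{2^d}$ be a nonzero subspace. For $0\le j\le d$, its block
space $V_j\subseteq\CC^{2^j}$ is the span of the columns of the $j$th
unfoldings of all elements of $V$. The width of $V$ is $\max_j\dim V_j$.
\end{definition}

Thus $V_0=\CC$, $V_d=V$, and both halves of a vector in $V_{j+1}$ lie in
$V_j$. The width of a line is the QTT rank of its generator.

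For a subspace $V\subseteq\CC^M$ with orthonormal basis
$\mb v_1,\dots,\mb v_k$, define the square sampling matrix
\[
    \mb E_V(\theta)\coloneqq
    M^{-1/2}\bigl(\wh{\mb v}_\alpha(\theta+b/M)\bigr)_{0\le b<k,\;1\le\alpha\le k},
\]
and let $\sigma_V(\theta)$ be its smallest singular value. Neither $\sigma_V$
nor $|\det\mb E_V|$ depends on the basis. The nonvanishing statement in the
next lemma is the folded Wronskian criterion; see, e.g.,~\cite{GK}.

\begin{lemma}[Sampling matrix]\label{lem:basic}
For real $\theta$, we have $\|\mb E_V(\theta)\|_2\le1$, and hence
$\sigma_V^k\le|\det\mb E_V|\le\sigma_V\le1$. Moreover, $\det\mb E_V(\theta)$
is a nonzero polynomial in $e(\theta)$ of degree at most $kM$. In particular,
$\log\sigma_V$ is integrable.
\end{lemma}

\begin{proof}
The matrix $M^{-1/2}(e(n(\theta+b/M)))_{0\le b,n<M}$ is unitary, which gives
the norm bound. Next choose a basis of $V$ whose last nonzero entries occupy
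distinct positions $n_1,\dots,n_k<M$. In this basis, the leading coefficient
of the determinant is a nonzero multiple of the Vandermonde determinant of the
distinct numbers $e(n_\alpha/M)$.
\end{proof}

\subsection{Recovery model}\label{subsec:model}
For an integer $N'\ge N$, let $\Theta_{N'}\coloneqq(\frac1{N'}\ZZ)/\ZZ$. The
values of $\wh{\x}$ on $\Theta_{N'}$ form the DFT of $\x$ after zero padding
to length $N'$. Given $\omega_1,\dots,\omega_m\in\Theta_{N'}$, we observe
\begin{equation}\label{eq:model}
    \mb y=\mb A\x+\boldsymbol\eta,
    \qquad[\mb A\x]_\ell\coloneqq m^{-1/2}\,\wh{\x}(\omega_\ell).
\end{equation}
The noise is arbitrary and may depend on the signal and the frequencies. In
Section~\ref{sec:rip}, the frequencies are independent and uniform. The
decoder below uses a structured set instead.

\section{Algorithm}\label{sec:alg}

\subsection{Modulated periodizations}
Put $M=2^j$, and for $\varphi\in\RR$ define
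\[
    \mb p_j(\varphi)\coloneqq
    \mb X^{\langle j\rangle}\bigl(e(Mp\varphi)\bigr)_{0\le p<N/M}\in\CC^M.
\]
Then $\mb p_0(\varphi)=\wh{\x}(\varphi)$ and $\mb p_d(\varphi)=\x$. The Fourier
transform of $\mb p_j(\varphi)$ agrees with $\wh{\x}$ on $\varphi+\frac1M\ZZ$.
Separating even and odd $p$ gives, for $j<d$, the FFT identity
\begin{equation}\label{eq:fft}
    \mb p_{j+1}(\varphi)=\frac12
    \begin{bmatrix}
        \mb p_j(\varphi)+\mb p_j(\varphi+\frac1{2M})\\[2pt]
        e(-M\varphi)\bigl(\mb p_j(\varphi)-\mb p_j(\varphi+\frac1{2M})\bigr)
    \end{bmatrix}.
\end{equation}
All periodizations at level $j$ lie in the column space of
$\mb X^{\langle j\rangle}$. We therefore carry $r$ of them, and we fit the
shifted ones in~\eqref{eq:fft} as their linear combinations.

\subsection{Regularized butterfly decoder}
Fix an offset $\theta$. For $0\le t<r$ and $0\le j<d$, set
$\theta_t\coloneqq\theta+t/N$ and $\theta_{j,t}\coloneqq\theta_t+2^{-j-1}$. The
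sampling set is
\[
    \Omega(\theta)\coloneqq\{\theta_t:0\le t<r\}\cup
    \{\theta_{j,t}+b2^{-j}:0\le j<d,\ 0\le t,b<r\}.
\]
It has at most $dr^2+r$ elements. It lies in $\Theta_{N'}$ when
$\theta\in\Theta_{N'}$ and $N$ divides $N'$. With $M=2^j$, define
\[
    \mb F_{j,t}\coloneqq
    M^{-1/2}\bigl(e(n(\theta_{j,t}+b/M))\bigr)_{0\le b<r,\;0\le n<M},
    \qquad
    \mb s_{j,t}\coloneqq
    M^{-1/2}\bigl(\wh{\x}(\theta_{j,t}+b/M)\bigr)_{0\le b<r}.
\]
Then $\mb s_{j,t}=\mb F_{j,t}\,\mb p_j(\theta_{j,t})$. We write
$\wt{\mb s}_{j,t}$ for the same vector formed from the measured values.
Algorithm~\ref{alg:decoder} maintains an approximation $\wt{\mb P}_j$ to
$\mb P_j\coloneqq[\mb p_j(\theta_0),\dots,\mb p_j(\theta_{r-1})]$. This matrix
is stored through its cores and is never formed.

\begin{algorithm}[H]
\caption{Regularized butterfly decoder}\label{alg:decoder}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Values of $\wh{\x}$ on $\Omega(\theta)$, each with
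error at most $\eps>0$, and a parameter $\kappa\ge1$
\State $\wt{\mb P}_0\gets$ the row of measured values at
$\theta_0,\dots,\theta_{r-1}$; \ $\eps_0\gets r\eps$
\For{$j=0,\dots,d-1$}
\State $\mb c_t\gets\arg\min_{\mb c\in\CC^r}
\|\mb F_{j,t}\wt{\mb P}_j\mb c-\wt{\mb s}_{j,t}\|_2^2+\eps_j^2\|\mb c\|_2^2$
\ for $0\le t<r$
\State $\mb C\gets[\mb c_0,\dots,\mb c_{r-1}]$; \
$\mb D\gets\diag(e(-2^j\theta_t))_t$
\State $\mb G_{j+1}(0)\gets\frac12(\mb I+\mb C)$; \
$\mb G_{j+1}(1)\gets\frac12(\mb I-\mb C)\mb D$
\State $\wt{\mb P}_{j+1}\gets\wt{\mb P}_j\mb G_{j+1}(0)$ stacked above
$\wt{\mb P}_j\mb G_{j+1}(1)$; \ $\eps_{j+1}\gets12r^2\kappa^2\eps_j$
\EndFor
\Statex \textbf{Output:} The first column of $\wt{\mb P}_d$, as a QTT of rank
at most $r$
\end{algorithmic}
\end{algorithm}

\section{The uncertainty principle}\label{sec:up}

We bound $\sigma_{V_j}$ by induction on $j$. If $k$ consecutive samples control
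$V_j$, then $2k$ consecutive samples at half the spacing control $V_{j+1}$. The
difficulty is to keep the number of samples from doubling at every level. We
must show that the first $\dim V_{j+1}$ samples control the others, and by
Cramer's rule this is a bound on a quotient of minors. We prove that bound
first for algebraic polynomials and then for trigonometric ones.

\subsection{Minors of a Casorati matrix}
For functions $f=(f_1,\dots,f_k)$ and points $b=(b_1,\dots,b_k)$, write
\[
    \Delta_f(b)\coloneqq\det\bigl(f_\alpha(b_\beta)\bigr)_{\alpha,\beta},
    \qquad W_f(u)\coloneqq\Delta_f(u,u+1,\dots,u+k-1).
\]
The function $W_f$ is the Casoratian of $f$. Let $\mathfrak B_{k,L}$ be the set
of integer tuples $0\le b_1<\dots<b_k<L$.

We need two published results on the XXX spin chain. For a partition
$\lambda=(\lambda_1,\dots,\lambda_k)$ with conjugate $\lambda'$, let
$\pi_\lambda$ be the irreducible representation of $\mathrm{GL}_k$, and of its
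Lie algebra, with highest weight $\lambda$. Give it a $\mathrm U(k)$-invariant
inner product. For $\mb g=\diag(g_1,\dots,g_k)\in\mathrm{GL}_k$ and
$a_1,\dots,a_n\in\CC$, the transfer matrix on $(\CC^k)^{\otimes n}$ is the
partial trace
\begin{equation}\label{eq:transfer}
    \mb T_\lambda(u)\coloneqq\tr_{\pi_\lambda}\!\left[
    \Bigl(\mb I+\frac{\boldsymbol\Gamma_n}{u-a_n}\Bigr)\cdots
    \Bigl(\mb I+\frac{\boldsymbol\Gamma_1}{u-a_1}\Bigr)\pi_\lambda(\mb g)\right],
    \qquad
    \boldsymbol\Gamma_i\coloneqq\sum_{\alpha,\beta}
    \mb e^{(i)}_{\alpha\beta}\otimes\pi_\lambda(\mb e_{\beta\alpha}).
\end{equation}
Here $\mb e_{\alpha\beta}$ are the matrix units, and the superscript indicates
the $i$th tensor factor. Write $\mb T_\ell$ for the transfer matrix of the
one-column partition $(1^\ell)$. Thus $\mb T_0=\mb I$, and we put
$\mb T_\ell=0$ for $\ell\notin\{0,\dots,k\}$.

\begin{enumerate}[label=(F\arabic*)]
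\item\label{F1} \emph{The Cherednik--Bazhanov--Reshetikhin
formula}~\cite{BR,Che}; see~\cite{AKLTZ,KV} for the present setting. The
operators $\mb T_\lambda(u)$ commute for all $\lambda$ and $u$, and
\[
    \mb T_\lambda(u)=
    \det\bigl(\mb T_{\lambda'_i-i+j}(u+j-1)\bigr)_{1\le i,j\le\lambda_1}.
\]
\item\label{F2} \emph{Completeness of the Bethe ansatz}~\cite{MTV14}. Let
$f_\alpha(u)=g_\alpha^up_\alpha(u)$, with distinct $g_\alpha$ and nonzero
polynomials $p_\alpha$. Let $a_1,\dots,a_n$ be the zeros of $W_f(u-k)$, with
multiplicity. Then the operators $\mb T_\ell(u)$ have a common eigenvector,
independent of $\ell$ and $u$, whose eigenvalues $t_\ell(u)$ satisfy
\begin{equation}\label{eq:baxter}
    \sum_{\ell=0}^k(-1)^\ell\,t_\ell(u)\,f_\alpha(u-\ell)=0,
    \qquad\alpha=1,\dots,k.
\end{equation}
\end{enumerate}
In~\cite{MTV14}, the algebra generated by the $\mb T_\ell(u)$ on the weight
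space $(\deg p_1,\dots,\deg p_k)$ is identified with the algebra of functions
on a fiber of the discrete Wronski map. Statement~\ref{F2} is that
identification at the point $f$ of the fiber.

\begin{lemma}[The Casoratian controls all minors]\label{lem:minors}
Let $p=(p_1,\dots,p_k)$ be polynomials with $W_p(0)\ne0$, and let $u_i$ be the
zeros of $W_p$, with multiplicity. For every $b\in\mathfrak B_{k,L}$,
\begin{equation}\label{eq:minors}
    |\Delta_p(b)|\le2^{kL}\,|W_p(0)|\prod_i\Bigl(1+\frac L{|u_i|}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first prove~\eqref{eq:minors} for
$f_\alpha(u)=\exp(\mathrm i\alpha su)\,p_\alpha(u)$. Here $s>0$ is so small that
the numbers $g_\alpha=\exp(\mathrm i\alpha s)$ are distinct and $W_f(0)\ne0$.
Define $\lambda$ by $\{\lambda_\alpha-\alpha\}_\alpha=\{b_\beta-k\}_\beta$. Then
$\lambda_1\le L-k$, and we may assume that $\lambda_1\ge1$.

Take $u$ generic, and write~\eqref{eq:baxter} at the points $u+j-1$ for
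$1\le j\le\lambda_1$. The coefficients form a matrix with columns indexed by
$-k\le q<\lambda_1$ and entries $(-1)^{j-1-q}t_{j-1-q}(u+j-1)$. Its columns
$q\ge0$ form a unitriangular matrix, so the $k$ vectors $(f_\alpha(u+q))_q$ are
a basis of its kernel. The maximal minors of a matrix of full row rank agree,
up to signs and one common factor, with the complementary minors of a basis of
its kernel. The complement of $\{\lambda_\alpha-\alpha\}$ among the column
indices is $\{i-1-\lambda'_i:1\le i\le\lambda_1\}$. Therefore
\[
    \frac{\Delta_f(u-k+b_1,\dots,u-k+b_k)}{W_f(u-k)}
    =\pm\det\bigl(t_{\lambda'_i-i+j}(u+j-1)\bigr)_{i,j}.
\]
By~\ref{F1}, the last determinant is an eigenvalue of $\mb T_\lambda(u)$, so
its modulus is at most $\|\mb T_\lambda(u)\|_2$.

The operator $\boldsymbol\Gamma_i$ is Hermitian. On the component of
$\CC^k\otimes\pi_\lambda$ obtained by adding a box to row $\alpha$, it acts as
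the scalar $\lambda_\alpha-\alpha+1$, as one sees from the quadratic Casimir
element. Hence $\|\boldsymbol\Gamma_i\|_2\le L$. The operator
$\pi_\lambda(\mb g)$ is unitary. Also $\dim\pi_\lambda\le2^{kL}$, because a
semistandard tableau of shape $\lambda$ has at most $L$ columns, each a subset
of $\{1,\dots,k\}$. Thus~\eqref{eq:transfer} gives
\[
    \|\mb T_\lambda(u)\|_2\le2^{kL}\prod_i\Bigl(1+\frac L{|u-a_i|}\Bigr).
\]
The zeros of $W_f$ are the numbers $a_i-k$, so letting $u\to k$
proves~\eqref{eq:minors} for $f$.

Finally, let $s\to0$. Apart from an exponential factor, $W_f$ is a polynomial
of bounded degree that converges to $W_p$. Its zeros converge to those of
$W_p$ or tend to infinity, and in the second case the corresponding factors
in~\eqref{eq:minors} tend to one.
\end{proof}

\subsection{Extrapolation of Fourier samples}
The next lemma transfers this bound to trigonometric polynomials. It is
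essential that the size of the Casoratian, measured by $H$, enters only
through a logarithm.

\begin{lemma}[Mean extrapolation bound]\label{lem:extrapolation}
Let $k,\tau,M,L$ be positive integers with $k\le L$, and put
$S\coloneqq k\tau L$. Let $f_1,\dots,f_k$ be polynomials in $e(\theta)$ of
degree at most $\tau M$, bounded in modulus by one on $\RR$. Define
\[
    \Delta_b(\theta)\coloneqq
    \det\bigl(f_\alpha(\theta+b_\beta/M)\bigr)_{\alpha,\beta},
    \qquad W\coloneqq\Delta_{(0,\dots,k-1)},
    \qquad H\coloneqq\int\log^+\frac1{|W|}\dd\theta,
\]
and suppose that $W\not\equiv0$. Then
\[
    \int\log\max_{b\in\mathfrak B_{k,L}}
    \frac{|\Delta_b(\theta)|}{|W(\theta)|}\dd\theta
    \le CS\log(2+S+H).
\]
\end{lemma}

\begin{proof}
Set $R\coloneqq L+H$ and $G(\rho)\coloneqq20k\tau(\rho+L)$. Fix a real $\theta$
with $W(\theta)\ne0$, and put
\[
    F(u)\coloneqq W(\theta+u/M),\qquad
    h\coloneqq\log^+\frac1{|F(0)|},\qquad
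    Q\coloneqq h+G(4R),\qquad D\coloneqq\lceil Q^2\rceil.
\]
Note that $Q\ge\max\{100,R\}$. We write $\langle\cdot\rangle_\rho$ for the mean
over the circle $|u|=\rho$.

\paragraph{Polynomial approximation.}
Let $p_\alpha$ be the Taylor polynomial of degree less than $D$ of
$u\mapsto f_\alpha(\theta+u/M)$ at zero. By Bernstein's inequality, the $n$th
Taylor coefficient has modulus at most $(2\pi\tau)^n/n!$. Since $2\pi e<18$,
the function, its Taylor polynomial, and $e^D$ times their difference are all
bounded by $e^{18\tau|u|}$. Expanding the determinants and using
$k\cdot k!\le e^{2S}$, we obtain
\begin{equation}\label{eq:taylor}
\begin{gathered}
    \max\bigl\{|F(u)|,\ |W_p(u)|,\ e^D|F(u)-W_p(u)|\bigr\}\le e^{G(|u|)},\\
    |\Delta_b(\theta)-\Delta_p(b)|\le e^{G(0)-D}.
\end{gathered}
\end{equation}
For $|u|\le R$, both approximation errors are at most
$e^{-Q^2/2}\le|F(0)|/2$.

Define the Jensen functions
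\[
    J(\rho)\coloneqq\langle\log|F|\rangle_\rho-\log|F(0)|,\qquad
    J_p(\rho)\coloneqq\langle\log|W_p|\rangle_\rho-\log|W_p(0)|.
\]
Both are nonnegative, and $J_p(\rho)=\sum_i\log^+(\rho/|u_i|)$, where the $u_i$
are the zeros of $W_p$. Let $\mu$ be the probability measure
$L(\rho+L)^{-2}\dd\rho$ on $(0,\infty)$. Integration by parts gives
$\int\log^+(\rho/a)\dd\mu(\rho)=\log(1+L/a)$ for $a>0$. Hence
Lemma~\ref{lem:minors} implies
\begin{equation}\label{eq:jensenform}
    \log\max_b\frac{|\Delta_b(\theta)|}{|W(\theta)|}
    \le1+kL+\int_0^\infty J_p\dd\mu.
\end{equation}

\paragraph{Radii up to $R$.}
We claim that $J_p(\rho)\le J(\rho)+C$ for $0<\rho\le R$. The function
$F_1\coloneqq e^{-G(4R)}F$ is bounded by one on $|u|\le4\rho$, and
$|F_1(0)|\ge e^{-Q}$. By Jensen's formula, it has at most $Q/\log2$ zeros
$\zeta_i$ in $|u|<2\rho$. Divide $F_1$ by their Blaschke product for that disc.
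The quotient is zero-free and bounded by one, and its modulus at zero is at
least $e^{-Q}$. By Harnack's inequality, its modulus on $|u|=\rho$ is at least
$e^{-3Q}$. On this circle, each Blaschke factor has modulus at least
$|u-\zeta_i|/(3\rho)$. Therefore
\[
    X(u)\coloneqq\log^+\frac1{|F(u)|}
    \le3Q+\sum_i\log\frac{3\rho}{|u-\zeta_i|},\qquad|u|=\rho.
\]
Each term of the sum has mean square bounded by an absolute constant, so
$\langle X^2\rangle_\rho\le CQ^2$. With $T=Q^2/2$, we have on the same circle
\[
    \log|W_p|\le\log\bigl(|F|+e^{-T}\bigr)
    \le\log|F|+\log2+(X-T)^+
    \le\log|F|+\log2+X^2/T.
\]
Taking means and using $|W_p(0)|\ge|F(0)|/2$ proves the claim.

\paragraph{Larger radii.}
By~\eqref{eq:taylor}, $J_p(\rho)\le G(\rho)+h+1$ for every $\rho$. We use this
for $R<\rho\le D$. Since $\deg W_p\le kD$, we also have
\[
    J_p(\rho)\le G(D)+h+1+kD\log(\rho/D),\qquad\rho>D.
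\]
Now $\int_R^DG\dd\mu\le20S\log(2D)$ and $G(D)\,\mu((D,\infty))=20S$. Moreover,
$\int_D^\infty kD\log(\rho/D)\dd\mu\le kL$ and $\mu((R,\infty))\le L/R$.
Together with the claim, these estimates give
\begin{equation}\label{eq:split}
    \int_0^\infty J_p\dd\mu\le\int_0^RJ\dd\mu+\frac{hL}R+CS\log Q.
\end{equation}

\paragraph{Averaging over $\theta$.}
The function $W$ is a polynomial in $e(\theta)$ of degree at most $k\tau M$. By
Jensen's formula, the mean of $\log|W(\theta+u/M)|$ over real $\theta$ differs
from that of $\log|W(\theta)|$ by at most $2\pi k\tau|\operatorname{Im}u|$. Thus
$J(\rho)$ has mean at most $2\pi k\tau\rho$. Since $R$ does not depend on
$\theta$, the first term on the right of~\eqref{eq:split} has mean at most
$2\pi S\log(1+R/L)$. The second has mean $HL/R\le L$. Finally, by concavity,
\[
    \int\log Q\dd\theta\le\log\bigl(H+G(4R)\bigr)\le C\log(2+S+H).
\]
Substitution into~\eqref{eq:jensenform} completes the proof.
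\end{proof}

\subsection{Induction over the binary scales}

\begin{theorem}[Uncertainty principle for subspaces]\label{thm:main}
Every nonzero subspace $V\subseteq\CC^{2^d}$ of width at most $r$ satisfies
\[
    \int\log\frac1{\sigma_V(\theta)}\dd\theta\le C\,dr^2\log(2dr).
\]
\end{theorem}

\begin{proof}
Write $\mb E_j=\mb E_{V_j}$, $\sigma_j=\sigma_{V_j}$, and
$I_j\coloneqq\int\log(1/\sigma_j)\dd\theta$. Then $I_0=0$. By
Lemma~\ref{lem:basic}, each $I_j$ is finite and nonnegative, and
\begin{equation}\label{eq:detmean}
    \int\log\frac1{|\det\mb E_j|}\dd\theta\le rI_j.
\end{equation}
Fix $j<d$. Put $M=2^j$, $k=\dim V_j$, and $k'=\dim V_{j+1}\le2k$, and
abbreviate $\theta'=\theta+1/(2M)$. Extend $\mb E_{j+1}(\theta)$ to a
$2k\times k'$ matrix $\mb E^+(\theta)$ by including the frequencies
$\theta+b/(2M)$ for all $0\le b<2k$. Let $\sigma^+(\theta)$ be its smallest
singular value.

\paragraph{Doubling the samples.}
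Let $\mb v\in V_{j+1}$ have halves $\mb v_0,\mb v_1\in V_j$, and set
$\mb v_\pm=\mb v_0\pm e(M\theta)\mb v_1\in V_j$. Then $\wh{\mb v}$ agrees with
$\wh{\mb v}_+$ on $\theta+\frac1M\ZZ$ and with $\wh{\mb v}_-$ on
$\theta'+\frac1M\ZZ$. Consequently,
\[
    \frac1{2M}\sum_{b=0}^{2k-1}
    \Bigl|\wh{\mb v}\Bigl(\theta+\frac b{2M}\Bigr)\Bigr|^2
    \ge\frac{\sigma_j(\theta)^2\|\mb v_+\|_2^2
    +\sigma_j(\theta')^2\|\mb v_-\|_2^2}2.
\]
Since $\|\mb v_+\|_2^2+\|\mb v_-\|_2^2=2\|\mb v\|_2^2$, we get
$\sigma^+(\theta)\ge\min\{\sigma_j(\theta),\sigma_j(\theta')\}$. In terms of
the seminorm $[\phi]\coloneqq\int|\phi(\theta')-\phi(\theta)|\dd\theta$, this
yields
\begin{equation}\label{eq:step1}
    \int\log\frac1{\sigma^+}\dd\theta\le I_j+[\log\sigma_j].
\end{equation}

\paragraph{Variation under a half step.}
Let $f\not\equiv0$ be a polynomial in $e(\theta)$ of degree at most $rM$, with
$|f|\le1$. The function $\log|f(\theta')/f(\theta)|$ has mean zero, so its
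$L^1$ norm is twice the mean of its positive part. Apply
Lemma~\ref{lem:extrapolation} to the single function $f$, with $\tau=r$, $L=2$,
and $2M$ in place of $M$. It gives
\begin{equation}\label{eq:shift}
    [\log|f|]\le Cr\log\Bigl(2+2r+\int\log\frac1{|f|}\dd\theta\Bigr).
\end{equation}
We have $\sigma_j=|\det\mb E_j|/\|\adj\mb E_j\|_2$ almost everywhere. Put
$a\coloneqq\|\adj\mb E_j\|_F/\sqrt k$, so that
$a\le\|\adj\mb E_j\|_2\le\sqrt k\,a$ and $|\det\mb E_j|/\sqrt k\le a\le1$. Then
\[
    [\log\sigma_j]\le[\log|\det\mb E_j|]+[\log a]+\log r.
\]
The first term is controlled by~\eqref{eq:detmean} and~\eqref{eq:shift}. For
the second, let $\boldsymbol\Xi$ be uniform on the Frobenius unit sphere of
$\CC^{k\times k}$, and set
$f_{\boldsymbol\Xi}\coloneqq\tr(\boldsymbol\Xi^*\adj\mb E_j)/\sqrt k$. By unitary
invariance, $\mathbb E\log|f_{\boldsymbol\Xi}(\theta)|=\log a(\theta)-\gamma$,
where $\gamma=\frac12\sum_{1\le i<k^2}1/i\le r^2$ does not depend on $\theta$.
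Hence $[\log a]\le\mathbb E\,[\log|f_{\boldsymbol\Xi}|]$. Moreover,
\eqref{eq:shift} applies to almost every $f_{\boldsymbol\Xi}$, and
\[
    \mathbb E\int\log\frac1{|f_{\boldsymbol\Xi}|}\dd\theta\le rI_j+\log r+r^2.
\]
Concavity of the logarithm now gives
\begin{equation}\label{eq:step2}
    [\log\sigma_j]\le Cr\log(2r+I_j).
\end{equation}

\paragraph{Discarding the additional samples.}
For almost every $\theta$, write $\mb E^+=\mb B\mb E_{j+1}$. Then
$\sigma^+\le\|\mb B\|_2\,\sigma_{j+1}$. By Cramer's rule, each nonzero entry of
$\mb B$ is, up to sign, a maximal minor of $\mb E^+$ divided by
$\det\mb E_{j+1}$. Also, $\|\mb B\|_2$ is at most $2r$ times the largest
modulus of an entry. Apply Lemma~\ref{lem:extrapolation} to the $k'$ functions
$(2M)^{-1/2}\wh{\mb v}_\alpha$, where the $\mb v_\alpha$ form an orthonormal
basis of $V_{j+1}$. We take $\tau=1$, $L=2k$, and $2M$ in place of $M$. Then
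$S\le2r^2$ and $H\le rI_{j+1}$, so
\begin{equation}\label{eq:step3}
    I_{j+1}\le\int\log\frac1{\sigma^+}\dd\theta+Cr^2\log(2r+I_{j+1}).
\end{equation}

Let $I_*=\max_jI_j<\infty$. By~\eqref{eq:step1}, \eqref{eq:step2},
and~\eqref{eq:step3}, each increment $I_{j+1}-I_j$ is at most
$Cr^2\log(2r+I_*)$. Thus $I_*\le Cdr^2\log(2r+I_*)$, which implies
$I_*\le Cdr^2\log(2dr)$.
\end{proof}

\begin{corollary}[Uncertainty principle for QTTs]\label{cor:up}
Every nonzero $\x\in\M_r$ satisfies~\eqref{eq:intro}. Consequently, for every
measurable set $E\subseteq[0,1]$ of positive measure,
\[
    \sup_{\theta\in E}|\wh{\x}(\theta)|\ge e^{-CK/|E|}\sqrt N\,\|\x\|_2.
\]
\end{corollary}

\begin{proof}
For $V=\CC\x$, we have $\sigma_V=|\wh{\x}|/(\sqrt N\|\x\|_2)$. The integrand
in~\eqref{eq:intro} is nonnegative, so its integral over $E$ is also at most
$CK$.
\end{proof}

\begin{remark}[Filters and convolutions]
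Suppose that a filter $\x\in\M_r$ of unit norm satisfies $|\wh{\x}|\le e^{-A}$
on half of the circle. Then $dr^2\log(2dr)\ge A/C$, whatever the shape of the
stopband. Also, the geometric mean is multiplicative and is bounded by the
$L^2$ norm. Hence the linear convolution of $\x,\x'\in\M_r$ satisfies
$\|\x*\x'\|_2\ge e^{-CK}\|\x\|_2\|\x'\|_2$.
\end{remark}

\section{Restricted lower isometry and noisy recovery}\label{sec:rip}

\subsection{A uniform bound for random rows}
We first pass from the circle to a grid, and then from one signal to all
signals.

\begin{lemma}[Discretization]\label{lem:grid}
Let $f\not\equiv0$ be a polynomial in $e(\theta)$ of degree at most $D$, with
$|f|\le1$, and let $H=\int\log(1/|f|)\dd\theta$. If $\omega$ is uniform on
$\Theta_{N'}$ and $T>0$, then
\[
    \mathbb P\bigl(|f(\omega)|<e^{-T}\bigr)\le\frac D{N'}+\frac{H+4D/N'}T.
\]
\end{lemma}

\begin{proof}
For each nonzero root $\zeta=|\zeta|e(\psi)$ of the polynomial, discard a grid
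point nearest to $\psi$. At most $D$ points are discarded. Let $\omega$ be a
remaining point, let $z=e(\omega)$, and let $s\ge1/(2N')$ be the distance from
$\omega$ to $\psi$ in $\RR/\ZZ$. We have
\[
    \bigl(ze(\varphi)-\zeta\bigr)\bigl(ze(-\varphi)-\zeta\bigr)
    =(z-\zeta)^2+4z\zeta\sin^2\pi\varphi,
    \qquad|z-\zeta|^2\ge4|\zeta|\sin^2\pi s\ge16|\zeta|s^2.
\]
Therefore the mean of $\log|ze(\varphi)-\zeta|$ over $|\varphi|\le1/(2N')$
exceeds $\log|z-\zeta|$ by at most $\pi^2/(32N'^2s^2)$. For a fixed root, these
bounds sum over the remaining points to at most
$\frac{\pi^2}{16}\sum_{i\ge0}(i+\frac12)^{-2}<4$. Roots at zero contribute
nothing. Since $\log(1/|f|)\ge0$, the sum of $\log(1/|f(\omega)|)$ over the
remaining points is at most $N'H+4D$. Markov's inequality finishes the proof.
\end{proof}

The following standard fact combines Warren's bound on sign
patterns~\cite{War}, the Vapnik--Chervonenkis theorem~\cite{VC}, and a union
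bound; see~\cite[Chapters~4 and~8]{AB}. Our use of it follows the small-ball
method of Koltchinskii and Mendelson~\cite{KM}.

\begin{lemma}[Uniform sampling of polynomial families]\label{lem:vc}
Consider $n_0$ families of subsets of a finite set $\Theta$. Suppose that each
family consists of sets $\{\omega:\Phi(\omega,\xi)\ge0\}$ with $\xi\in\RR^p$,
where every $\Phi(\omega,\cdot)$ is a real polynomial of degree at most $s$.
Draw $m\ge C(p\log(2s)+\log(n_0/\delta))$ independent uniform points of
$\Theta$. With probability at least $1-\delta$, the empirical frequency of
every set in these families is within $1/20$ of its probability.
\end{lemma}

\begin{theorem}[Restricted lower isometry]\label{thm:rip}
Let $N'\ge2N$ and $\delta\in(0,1)$. Draw $\omega_1,\dots,\omega_m$
independently and uniformly from $\Theta_{N'}$, where
\begin{equation}\label{eq:m}
    m\ge C\bigl(dr^2\log(2d)+\log(1/\delta)\bigr).
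\end{equation}
With probability at least $1-\delta$, every $\x\in\M_r$ satisfies
\begin{equation}\label{eq:smallball}
    |\wh{\x}(\omega_\ell)|\ge e^{-CK}\|\x\|_2
    \quad\text{for at least $m/5$ indices $\ell$.}
\end{equation}
In particular, $\|\mb A\x\|_2\ge e^{-CK}\|\x\|_2$ on $\M_r$.
\end{theorem}

\begin{proof}
Let $C_0$ be the constant in~\eqref{eq:intro}, and put $T=4(C_0K+2)$. For
nonzero $\x\in\M_r$, apply Lemma~\ref{lem:grid} to
$f=\wh{\x}/(\sqrt N\|\x\|_2)$ with $D=N\le N'/2$. It shows that the set
\[
    \bigl\{\omega\in\Theta_{N'}:|\wh{\x}(\omega)|^2-e^{-2T}\|\x\|_2^2\ge0\bigr\}
\]
has probability at least $1/4$. Pad the cores in~\eqref{eq:tt} with zeros so
that all internal dimensions equal $r$. The expression defining this set is
then a polynomial of degree at most $2d$ in at most $4dr^2$ real parameters.
Lemma~\ref{lem:vc} gives~\eqref{eq:smallball}.
\end{proof}

\subsection{Recovery from noisy samples}

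\begin{corollary}[Noise, model mismatch, and outliers]\label{cor:recovery}
Under the hypotheses of Theorem~\ref{thm:rip}, the following statements hold
with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item For every $\x\in\CC^N$ and every $\boldsymbol\eta$ in~\eqref{eq:model},
each minimizer $\x^\sharp$ of $\|\mb A\mb z-\mb y\|_2$ over $\mb z\in\M_r$
satisfies
\[
    \|\x^\sharp-\x\|_2\le
    e^{CK}\bigl(\dist(\x,\M_r)+\|\boldsymbol\eta\|_2\bigr).
\]
\item Let $\x,\x'\in\M_r$ and $w_1,\dots,w_m\in\CC$. Suppose that each of
$\wh{\x}(\omega_\ell)$ and $\wh{\x'}(\omega_\ell)$ is within $\eps$ of $w_\ell$
for more than $9m/10$ indices. Then $\|\x-\x'\|_2\le e^{CK}\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rip} with rank $2r$, which changes only the constants.
In~(a), a minimizer exists because $\M_r$ is closed and the objective is
coercive on it. Let $\x_r\in\M_r$ be nearest to $\x$. Since
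$\|\mb A\|_2\le\sqrt N$,
\[
    e^{-CK}\|\x^\sharp-\x_r\|_2\le\|\mb A(\x^\sharp-\x_r)\|_2
    \le2\|\mb A\x_r-\mb y\|_2
    \le2\sqrt N\,\|\x-\x_r\|_2+2\|\boldsymbol\eta\|_2.
\]
The factor $\sqrt N$ is absorbed into $e^{CK}$. In~(b), the transform of
$\x-\x'$ has modulus at most $2\eps$ at more than $4m/5$ of the sampled
indices. One of them satisfies~\eqref{eq:smallball} for $\x-\x'$.
\end{proof}

\begin{remark}[Comparison with the sparse-interaction RIP]
For signals with $k$ interaction terms of order $s$, the RIP in~\cite{Shao}
uses about $k2^sdr^2$ Walsh--Hadamard samples, up to logarithms, and has
constants close to one. Condition~\eqref{eq:m} has no sparsity factor and
covers all of $\M_r$. In exchange, the bound is one-sided and its constant is
exponentially small, as Theorem~\ref{thm:lower} shows it must be. Noiseless
uniqueness alone would follow from Lemma~\ref{lem:vc} and a count of zeros.
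The uncertainty principle is what supplies the constant.
\end{remark}

\section{Analysis of the butterfly decoder}\label{sec:analysis}

Let $V_j$ and $U_j$ be the column and row spaces of
$\mb X^{\langle j\rangle}$. We call an offset $\theta$ \emph{$\kappa$-good} for
$\x$ if, for all $0\le j<d$ and $0\le t<r$,
\begin{enumerate}[label=(\roman*)]
\item $\|\mb v\|_2\le\kappa\|\mb F_{j,t}\mb v\|_2$ for every $\mb v\in V_j$, and
\item $\mb p_j(\theta_{j,t})=\mb P_j\mb c$ for some $\mb c$ with
$\|\mb c\|_2\le\kappa$.
\end{enumerate}

\subsection{Error propagation}

\begin{lemma}[Error at a good offset]\label{lem:propagation}
Let $\x\in\M_r$, $\|\x\|_2\le1$, and $0<\eps\le1$. If $\theta$ is $\kappa$-good
for $\x$, then Algorithm~\ref{alg:decoder} satisfies
$\|\wt{\mb P}_j-\mb P_j\|_2\le\eps_j$ for all $j$. This remains true if each
core is rounded when it is computed, with error at most $\eps/(4\sqrt{rN})$ in
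spectral norm.
\end{lemma}

\begin{proof}
The case $j=0$ is immediate. Suppose that
$\mb Z\coloneqq\wt{\mb P}_j-\mb P_j$ has norm at most $\eps_j$. Fix $t$, and
write $\mb F=\mb F_{j,t}$ and $\mb p=\mb p_j(\theta_{j,t})$. Then
$\|\mb F\|_2\le\sqrt r$ and $\|\wt{\mb s}_{j,t}-\mb F\mb p\|_2\le\eps_j$. The
vector in~(ii) has residual at most $2\sqrt r\kappa\eps_j$, so its objective
value is at most $9r\kappa^2\eps_j^2$. The minimizer therefore satisfies
\[
    \|\mb F\wt{\mb P}_j\mb c_t-\wt{\mb s}_{j,t}\|_2\le3\sqrt r\kappa\eps_j,
    \qquad\|\mb c_t\|_2\le3\sqrt r\kappa.
\]
It follows that $\|\mb F(\mb P_j\mb c_t-\mb p)\|_2\le7r\kappa\eps_j$. The vector
$\mb P_j\mb c_t-\mb p$ lies in $V_j$, so~(i) gives
\[
    \|\wt{\mb P}_j\mb c_t-\mb p\|_2
    \le7r\kappa^2\eps_j+\|\mb Z\mb c_t\|_2\le10r\kappa^2\eps_j.
\]
Collect these $r$ error vectors in a matrix $\mb Z'$. By~\eqref{eq:fft}, the
two halves of $\wt{\mb P}_{j+1}-\mb P_{j+1}$ are $\frac12(\mb Z+\mb Z')$ and
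$\frac12(\mb Z-\mb Z')\mb D$. Its norm is thus at most
$\|\mb Z\|_2+\|\mb Z'\|_2\le11r^2\kappa^2\eps_j$. Since
$\|\wt{\mb P}_j\|_2\le\sqrt{rN}+\eps_j$, rounding adds at most $\eps_j$.
\end{proof}

\subsection{Good offsets and the recovery guarantee}
For nonzero $\x\in\M_r$, define
\[
    \Pi_{\x}(\theta)\coloneqq\prod_{j=0}^{d-1}
    \Bigl(\det\mb E_{U_j}(2^j\theta)
    \prod_{t=0}^{r-1}\det\mb E_{V_j}(\theta_{j,t})\Bigr).
\]

\begin{lemma}[Most offsets are good]\label{lem:good}
If $|\Pi_{\x}(\theta)|\ge1/\kappa$, then $\theta$ is $\kappa$-good for $\x$.
Let $N'=20dr^2N$ and $\kappa=2^{\lceil C_1dr^3K\rceil}$, where $C_1$ is a
sufficiently large absolute constant. Then $|\Pi_{\x}(\theta)|\ge1/\kappa$ for
at least $4/5$ of the points $\theta\in\Theta_{N'}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, every matrix in the product has smallest singular
value at least $|\Pi_{\x}(\theta)|$. This gives~(i). For~(ii), let
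$\mb u_1,\dots,\mb u_k$ be an orthonormal basis of $U_j$, and put
$\mb a(\varphi)=2^{-(d-j)/2}(\wh{\mb u}_\alpha(2^j\varphi))_\alpha$. Then
$\|\mb a(\varphi)\|_2\le1$, and $\mb p_j(\varphi)$ is the image of
$\mb a(\varphi)$ under a linear map independent of $\varphi$. The vectors
$\mb a(\theta_0),\dots,\mb a(\theta_{k-1})$ are the rows of
$\mb E_{U_j}(2^j\theta)$. Hence every $\mb a(\varphi)$ is a combination of them
with coefficient norm at most $\kappa$, which proves~(ii).

The space $V_j$ has width at most $r$. We claim that $U_j$ has width at most
$r^2$. Reshape the vectors of a basis of $V_{j+i}$ into $2^j\times2^i$
matrices. There are at most $r$ of these matrices, and each has rank at most
$r$ because its columns lie in $V_j$. Their rows span the $i$th block space of
$U_j$, which proves the claim.

Theorem~\ref{thm:main} and Lemma~\ref{lem:basic} now give
\[
    \int\log\frac1{|\Pi_{\x}|}\dd\theta
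    \le d\,(r\cdot Cr^2K+r^2\cdot CK)\le Cdr^3K.
\]
Finally, $\Pi_{\x}$ is a polynomial in $e(\theta)$ of degree at most
$drN+r^2N\le N'/10$, and $|\Pi_{\x}|\le1$. Apply Lemma~\ref{lem:grid} with
$T=\log\kappa$.
\end{proof}

\begin{theorem}[Recovery in polynomial bit complexity]\label{thm:algorithm}
Let $N'=20dr^2N$, and let $\eps=2^{-B}$ for an integer $B\ge1$. Consider
signals $\x\in\M_r$ with $\|\x\|_2\le1$, whose Fourier samples are given with
$\mathcal O(B+d)$ bits and arbitrary errors of modulus at most $\eps$. In each
of the following cases, one can compute the cores of a vector
$\x^\sharp\in\M_r$ with
\begin{equation}\label{eq:algerror}
    \|\x^\sharp-\x\|_2\le\exp(Cd^2r^3K)\,\eps,
\end{equation}
using a number of bit operations polynomial in $d$, $r$, $B$, and the number
of samples.
\begin{enumerate}[label=(\alph*)]
\item Sample on $\Omega(\theta)$ for one uniform offset
$\theta\in\Theta_{N'}$. For each fixed $\x$, the guarantee holds with
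probability at least $4/5$.
\item Sample on $\Omega(\theta)$ for $\lceil C(K+\log(1/\delta))\rceil$
independent uniform offsets. With probability at least $1-\delta$, the
guarantee holds for all $\x$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa$ as in Lemma~\ref{lem:good}. Then
$3\eps_d=3r(12r^2\kappa^2)^d\eps$ is bounded by the right side
of~\eqref{eq:algerror}. Every offset is good for $\x=0$. Thus the error bound
in~(a) follows from Lemmas~\ref{lem:propagation} and~\ref{lem:good}.

For~(b), fix one of the at most $r^d$ sequences of unfolding ranks. The partial
products in~\eqref{eq:tt} give bases of $V_j$ and $U_j$. In terms of these
bases, each factor of $|\Pi_{\x}(\theta)|^2$ is the squared modulus of a
determinant divided by a positive Gram determinant. After clearing
denominators, $|\Pi_{\x}(\theta)|\ge1/\kappa$ becomes a polynomial inequality
of degree at most $4d^2r^2$ in at most $4dr^2$ real parameters. By
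Lemma~\ref{lem:vc}, with probability at least $1-\delta$, at least $3/4$ of
the offsets are good for every $\x$.

Run the decoder for each offset, and return an output that is within
$2\eps_d$ of more than half of the outputs. Any output from a good offset
qualifies. Any qualifying output is within $2\eps_d$ of one from a good
offset, and hence within $3\eps_d$ of $\x$.

It remains to bound the cost. For any offset, comparison with $\mb c=0$ gives
$\|\mb c_t\|_2\le2\sqrt{rN}/\eps$. The entries of the rounded cores therefore
have $\mathcal O(B+d+\log r)$ bits. The row of $\mb F_{j,t}\wt{\mb P}_j$ at a
frequency $\varphi$ is the ordered product
\[
    2^{-j/2}\,\wt{\mb P}_0\prod_{i=1}^j
    \bigl(\mb G_i(0)+e(2^{i-1}\varphi)\mb G_i(1)\bigr),
\]
which can be evaluated to polynomially many bits in polynomial time. The
$r\times r$ normal matrices have eigenvalues between $\eps^2$ and
$2^{\operatorname{poly}(d,r,B)}$. Hence each core can be computed in polynomial
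time to the accuracy required in Lemma~\ref{lem:propagation}. Squared
distances between outputs are computed exactly by contracting their cores.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Any vector of length $4^q$ has QTT rank at most $2^q$, and Kronecker products
of such vectors obey the same bound. We use this to repeat an extremal example
for Mahler's inequality across the scales.

\begin{theorem}[Necessary exponent and precision]\label{thm:lower}
Let $4\le r\le\sqrt N$, and put
\[
    \eps_*\coloneqq2^{-dr^2/(160\log_2r)},\qquad
    m_*\coloneqq N^{1/(8\log_2r)}.
\]
\begin{enumerate}[label=(\alph*)]
\item There is a unit vector $\x\in\M_r$ such that the geometric mean of
$|\wh{\x}|$ is at most $\eps_*$, and $|\wh{\x}|\le\eps_*$ outside a set of
measure at most $1/m_*$.
\item Consider any randomized method that adaptively requests at most
$m_*/10$ Fourier samples at arbitrary real frequencies. There are a unit
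vector in $\M_r$ and sample errors of modulus at most $\eps_*$ for which the
output is at distance at least one from that vector with probability at least
$9/20$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\lfloor\log_2r\rfloor\ge2$, $Q=4^q$, and $n=\lfloor d/(2q)\rfloor$. Then
$Q\ge r^2/4$ and $n\ge d/(4\log_2r)$. Let $\mb w\in\CC^N$ be the coefficient
vector of
\[
    \prod_{i=0}^{n-1}\Bigl(\frac{1+z^{Q^i}}2\Bigr)^{Q-1}.
\]
It is a Kronecker product of $n$ vectors of length $Q$, padded with zeros, so
$\mb w\in\M_r$. Its $Q^n$ nonzero entries sum to one, so
$\|\mb w\|_2\ge2^{-qn}$. Thus $\x=\mb w/\|\mb w\|_2$ satisfies
\[
    |\wh{\x}(\theta)|\le2^{qn}c(\theta)^{Q-1},
    \qquad c(\theta)\coloneqq\prod_{i=0}^{n-1}|\cos\pi Q^i\theta|.
\]
The geometric mean of $c$ is $2^{-n}$, and Parseval's identity gives
$\int c^2\dd\theta=2^{-n}$. By Markov's inequality, $c\le2^{-n/4}$ outside a
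set of measure at most $2^{-n/2}\le1/m_*$. For $q\ge2$, we have
$(Q-1)/4-q\ge Q/10$. Since $2^{-nQ/10}\le\eps_*$, both claims in~(a) follow.

For~(b), take the signal $(s\,x_\nu\,e(\nu\varphi))_\nu$, with a uniform sign
$s$ and a uniform $\varphi\in[0,1]$. Modulation preserves the QTT rank and
translates the spectrum. Answer a request by zero if the true value has
modulus at most $\eps_*$, and by the true value otherwise. Fix the random
choices of the method, and consider its run when all answers are zero. By a
union bound, with probability at least $9/10$ over $\varphi$, this is the
actual run for both signs. The two signals are at distance two, so the output
is at distance at least one from one of them. The average failure probability
is therefore at least $9/20$, and some pair $(s,\varphi)$ attains this bound.
\end{proof}

If $d\to\infty$ and $\log r=o(\sqrt d)$, then $m_*$ exceeds every fixed
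polynomial in $d$ and $r$. In this range, with $r\ge4$,
Corollary~\ref{cor:recovery} and Theorem~\ref{thm:lower} show that $dr^2$ bits
of accuracy per sample, up to logarithmic factors, are necessary and
sufficient for recovery from polynomially many Fourier samples.

\begin{remark}[Necessary number of samples]
The vectors with unfolding ranks $r_j=\min\{2^j,r,2^{d-j}\}$ form a manifold of
dimension $\sum_{j=1}^d2r_{j-1}r_j-\sum_{j=1}^{d-1}r_j^2$; see~\cite{HRS}. This
dimension is at least $(d-2\lceil\log_2r\rceil)r^2$, and a linear map that is
injective on $\M_r$ needs at least as many rows. For
$d\ge4\lceil\log_2r\rceil$ and fixed $\delta$, condition~\eqref{eq:m} is thus
optimal up to a factor $\mathcal O(\log(2d))$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Low QTT rank alone limits how sharply a spectrum can concentrate, and up to
logarithms the limit is set by the number of parameters. As a result, all
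low-rank vectors can be recovered from a nearly minimal number of zero-padded
Fourier samples, each known to polynomially many bits. The worst-case
amplification is large, so the model-mismatch bound is informative only for
signals very close to $\M_r$. Theorem~\ref{thm:lower} shows that, in its range,
this sensitivity to noise belongs to Fourier sampling itself. Avoiding it
requires a further assumption on the signal, as in~\cite{Shao}, or different
measurements, as in~\cite{RSS}.

Three questions remain. The first is to close the logarithmic gap between
$dr^2/\log r$ and $dr^2\log(2dr)$. The second is to reach the amplification
$e^{CK}$ in polynomial time, preferably from independent samples; our bound
for the efficient decoder loses a factor $d^2r^3$ in the exponent. The third is
whether $e^{-CK/|E|}$ in Corollary~\ref{cor:up} can be replaced by
$(|E|/C)^{\operatorname{poly}(d,r)}$, as in the Tur\'an--Nazarov inequality.
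That would bound the number of vanishing moments of a nonzero QTT by a
polynomial in $d$ and $r$.

\begin{thebibliography}{99}
\small

\bibitem{AV} S.~Akhtari and J.~D. Vaaler.
Lower bounds for Mahler measure that depend on the number of monomials.
\emph{Int. J. Number Theory} 15, 2019. arXiv:1810.12413.

\bibitem{AKLTZ} A.~Alexandrov, V.~Kazakov, S.~Leurent, Z.~Tsuboi, and
A.~Zabrodin. Classical tau-function for quantum spin chains.
\emph{J. High Energy Phys.} 2013(9):064.

\bibitem{AB} M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem{BR} V.~Bazhanov and N.~Reshetikhin.
Restricted solid-on-solid models connected with simply laced algebras and
conformal field theory. \emph{J. Phys. A} 23:1477--1492, 1990.

\bibitem{BBBKV} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and
S.~Varricchio. Learning functions represented as multiplicity automata.
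\emph{J. ACM} 47:506--530, 2000.

\bibitem{CLX} J.-F. Cai, J.~Li, and D.~Xia.
Provable tensor-train format tensor completion by Riemannian optimization.
\emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{CL} J.~Chen and M.~Lindsey.
Direct interpolative construction of the discrete Fourier transform as a
matrix product operator. arXiv:2404.03182, 2024.

\bibitem{CSW} J.~Chen, E.~M. Stoudenmire, and S.~R. White.
Quantum Fourier transform has small entanglement.
\emph{PRX Quantum} 4:040318, 2023.

\bibitem{Che} I.~V. Cherednik.
An analogue of the character formula for Hecke algebras.
\emph{Funct. Anal. Appl.} 21:172--174, 1987.

\bibitem{CF} Y.-M. Chiang and S.-J. Feng.
On the Nevanlinna characteristic of $f(z+\eta)$ and difference equations in
the complex plane. \emph{Ramanujan J.} 16:105--129, 2008.

\bibitem{DS} E.~Dobrowolski and C.~Smyth.
Mahler measures of polynomials that are sums of a bounded number of monomials.
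\emph{Int. J. Number Theory} 13:1603--1610, 2017.

\bibitem{DKS} S.~Dolgov, B.~Khoromskij, and D.~Savostyanov.
Superfast Fourier transform using QTT approximation.
\emph{J. Fourier Anal. Appl.} 18:915--953, 2012.

\bibitem{FR} S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GK} V.~Guruswami and S.~Kopparty.
Explicit subspace designs. \emph{Combinatorica} 36:161--185, 2016.

\bibitem{HK} R.~G. Halburd and R.~J. Korhonen.
Difference analogue of the lemma on the logarithmic derivative with
applications to difference equations.
\emph{J. Math. Anal. Appl.} 314:477--487, 2006.

\bibitem{HRS} S.~Holtz, T.~Rohwedder, and R.~Schneider.
On manifolds of tensors of fixed TT-rank.
\emph{Numer. Math.} 120:701--731, 2012.

\bibitem{KP} S.~N. Karp and K.~Purbhoo.
Universal Pl\"ucker coordinates for the Wronski problem and positivity in real
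Schubert calculus. arXiv:2309.04645, 2023.

\bibitem{KV} V.~Kazakov and P.~Vieira.
From characters to quantum (super)spin chains via fusion.
\emph{J. High Energy Phys.} 2008(10):050.

\bibitem{Kho} B.~N. Khoromskij.
$O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional
numerical modeling. \emph{Constr. Approx.} 34:257--280, 2011.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{Int. Math. Res. Not.} 2015(23):12991--13008.

\bibitem{Mah} K.~Mahler.
An application of Jensen's formula to polynomials.
\emph{Mathematika} 7:98--100, 1960.

\bibitem{MTV09} E.~Mukhin, V.~Tarasov, and A.~Varchenko.
The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe
ansatz. \emph{Ann. of Math.} 170:863--881, 2009.

\bibitem{MTV14} E.~Mukhin, V.~Tarasov, and A.~Varchenko.
Spaces of quasi-exponentials and representations of the Yangian
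$Y(\mathfrak{gl}_N)$. \emph{Transform. Groups} 19:861--885, 2014.

\bibitem{Naz} F.~L. Nazarov.
Local estimates for exponential polynomials and their applications to
inequalities of the uncertainty principle type.
\emph{St. Petersburg Math. J.} 5:663--717, 1994.

\bibitem{Ose} I.~V. Oseledets.
Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33:2295--2317, 2011.

\bibitem{OT} I.~V. Oseledets and E.~E. Tyrtyshnikov.
TT-cross approximation for multidimensional arrays.
\emph{Linear Algebra Appl.} 432:70--88, 2010.

\bibitem{PWCL} G.~Plonka, K.~Wannenwetsch, A.~Cuyt, and W.-s. Lee.
Deterministic sparse FFT for $M$-sparse vectors.
\emph{Numer. Algorithms} 78:133--159, 2018.

\bibitem{PvW} G.~Plonka and T.~von Wulffen.
Deterministic sparse sublinear FFT with improved numerical stability.
\emph{Results Math.} 76, 2021. arXiv:2004.11097.

\bibitem{RSS} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac.
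Low rank tensor recovery via iterative hard thresholding.
\emph{Linear Algebra Appl.} 523:220--262, 2017.

\bibitem{Shao} J.~Shao.
Compressed sensing with quantized tensor trains (QTTs).
arXiv:2609.36506, 2026.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory Probab. Appl.} 16:264--280, 1971.

\bibitem{War} H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133:167--178, 1968.

\end{thebibliography}

\end{document}
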